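# Beyond Convex Bodies: Computing Volumes and Normalizing Constants from Random Points using Simulated Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms compute the volume of a convex body, and the integral of a log-concave function, in polynomial time. In statistics and physics the integral is usually wanted for a function that is far from log-concave, and some draws from the corresponding distribution are often at hand. Many estimators try to turn such draws into a normalizing constant. To our knowledge, none has a polynomial guarantee even for a mixture of two arbitrary log-concave densities.

We show that one log-concave piece is enough. Suppose a set $K\subseteq\mathbb R^d$ contains an unknown convex set occupying a $w$ fraction of its volume, and is otherwise arbitrary. Then $\operatorname{vol}K$ can be found to within a factor $1\pm\varepsilon$ in polynomial time, using membership queries and $O(1/(w\varepsilon^2))$ random points of $K$. This number of points is optimal. The same holds for the normalizing constant of a density with a log-concave component of weight $w$. For a union of convex bodies, or a mixture of log-concave densities with unknown weights, one warm start per component suffices both to integrate and to sample.

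The algorithm is a simulated tempering chain, and the analysis builds on the treatment of gaussian mixtures by Ge, Lee and Risteski. Their components keep their weight along the tempering ladder because they all have the same variance. We obtain this property for components of any shape by building the ladder from the binary digits of a random point.

## 1 Introduction

Comparing two Bayesian models, or two phases of a physical system, requires the value of an integral $Z=\int F$ of a nonnegative function that we can evaluate. When $F$ is the indicator of a convex body, or more generally is log-concave, $Z$ can be approximated in polynomial time [DFK91, AK91, LV06]. Without such an assumption the task is hopeless, because most of the mass may sit where no query will find it.

Often, however, the mass has already been found. We may hold draws from $\pi=F/Z$, or we may have run several Markov chains that each settled in a different mode. This raises two long-standing questions.

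1. *Can draws from $\pi$, together with evaluations of $F$, be turned efficiently into an estimate of $Z$?* This is the problem of computing a marginal likelihood from posterior output [NR94, GD94, Chi95].
2. *Given a warm start in each mode, can we efficiently find the weights of the modes, and hence $Z$ and $\pi$?* See [TMR21, LS25].

The classical reduction from counting to sampling [JVV86] answers neither question. It needs samples from a whole sequence of conditioned distributions, and draws from $\pi$ almost never satisfy the conditions. We answer the first question for all densities with a log-concave component of non-negligible weight, and the second for all mixtures of log-concave densities.

### 1.1 Our results

We begin with sets. Let $K\subseteq[0,1)^d$ be a Borel set with $\operatorname{vol}K\ge 2^{-B}$, given by a membership oracle. Our running times are polynomial in $B$, so exponentially thin sets are allowed.

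**Theorem 1.1 (main, informal).** *Suppose $K$ contains a convex set of volume at least $w\operatorname{vol}K$. From $O(1/(w\varepsilon^2))$ uniform points of $K$, one can estimate $\operatorname{vol}K$ to within a factor $1\pm\varepsilon$ in time $\operatorname{poly}(d,B,1/w,1/\varepsilon)$.*

The algorithm has no oracle for the convex set and does not know which points lie in it. A union of $k$ convex bodies satisfies the hypothesis with $w=1/k$. If the hypothesis is false, the algorithm may decline to answer, but it is still unlikely to answer wrongly.

The second result needs no uniform points of $K$. A random point is *$\Lambda$-warm* for a distribution $\nu$ if its law is at most $\Lambda\nu$. It is $\Lambda$-warm for a set if it is $\Lambda$-warm for the uniform distribution on that set.

**Theorem 1.2 (warm starts, informal).** *Suppose $K$ is a union of $k$ convex sets, and we are given a $\Lambda$-warm point for each. With a membership oracle for the union alone, one can estimate $\operatorname{vol}K$ and sample almost uniformly from $K$ in time $\operatorname{poly}(d,B,k,\Lambda,1/\varepsilon)$.*

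Both results extend to densities, with no smoothness or separation assumption (Appendix A).

**Theorem 1.3 (general case, informal).** *The constant $Z$ can be estimated in polynomial time from $O(1/(w\varepsilon^2))$ draws whenever $\pi\ge w\nu$ for some log-concave density $\nu$. If $\pi$ is a mixture of log-concave densities, one warm point per component suffices to estimate $Z$ and to sample from $\pi$.*

Both kinds of access are needed. Polynomially many random points alone do not determine the volume even of a convex body [Eld11]. In Appendix B we show that membership queries alone fail for a union of two well-rounded convex bodies with known centers. We also show there that the number of random points in Theorem 1.1 is optimal.

The polynomials in our running times have large degree, and we have not tried to reduce it.

### 1.2 Prior work

**Volumes.** Outside the convex case, polynomial algorithms are known for star-shaped bodies with a large kernel [CDV10]. The Karp–Luby method handles a union of bodies when each can be tested, sampled and measured separately [KLM89, BF10]. Our main construction builds a substitute for this separate access from the oracle for the union. The model with both membership queries and random points appears in work on testing convexity [RV04].

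**Normalizing constants from draws.** Harmonic mean and bridge estimators [Ben76, NR94, GD94, MW96] need a reference distribution that overlaps the target, which is hard to find in high dimension. Chib's method [Chi95, CJ01] and bidirectional Monte Carlo [GGA15] rely on auxiliary chains that mix. The bounds of [GTC25] for annealed importance sampling depend on the action of the annealing path, which can be exponentially large for mixtures.

**Multi-modal sampling.** Ge, Lee and Risteski [GLR17] showed that simulated tempering samples a mixture of gaussians of equal variance in polynomial time, and later treated translates of a strongly log-concave density [GLR18]. We take three ideas from them:

- a component is easy to follow along a ladder on which it keeps an inverse-polynomial share of the mass;
- the decomposition into components is needed only in the analysis (see also [MR02]);
- the level weights can be learned one at a time by the chain itself.

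With unequal variances the first property fails on the usual ladder, and tempering can be exponentially slow [WSH09].

Chains initialized from draws of a mixture can produce further draws [KLV25, HMRW25]. These results take the weights from the data and do not compute $Z$. For the second question, the closest work we know is that of Lee and Santana-Gijzen [LS25], building on [TMR21]. They prove a polynomial bound assuming that each component retains significant relative mass when the target is tilted toward its warm-start point. The settings differ, since their warm starts are given locations and ours are random points. For random points we prove the corresponding property, with no assumption on how the components overlap. Proposition B.1 shows that central locations do not suffice in general.

**Other ingredients.** Our ladder of nested cells resembles the tree walk of [SJ89]. The reason that conditioning on a random point preserves weights is the martingale property behind localization schemes [CE22]. Excursions from an exactly sampleable level appear in [GT95]. Moving along differences of earlier samples is the idea of [GRG94, tB06]. Lemma 6.2 is a weak, elementary relative of the mixing bounds for coordinate hit-and-run [LV21, NS22].

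## 2 Preliminaries

Running time counts oracle calls, real arithmetic operations (including roots), and draws of uniform real numbers. Throughout, $\varepsilon,\delta\in(0,1/2]$. We write $\mathbb E_A$ and $\operatorname{Var}_A$ for mean and variance under the uniform distribution on $A$.

### 2.1 Markov chains and standard inequalities

If a Markov kernel $P$ is reversible with respect to a finite measure $\mu$, its Dirichlet form is
$$\mathcal E(f)=\int f\,(f-Pf)\,d\mu=\frac12\iint (f(\omega)-f(\omega'))^2\,\mu(d\omega)P(\omega,d\omega').$$

**Fact 2.1 ([PW60, Beb03]).** If $A$ is a bounded convex set with nonempty interior and $g$ is $C^1$, then $\operatorname{Var}_A g\le \pi^{-2}(\operatorname{diam}A)^2\,\mathbb E_A\|\nabla g\|^2$.

**Fact 2.2 (Efron–Stein; see [BLM13]).** Let $Y$ have independent coordinates, and let $Y^{(i)}$ be $Y$ with coordinate $i$ resampled. Then $\operatorname{Var}g(Y)\le\frac12\sum_i\mathbb E\,(g(Y)-g(Y^{(i)}))^2$.

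**Fact 2.3 (Chernoff).** Let $S$ be binomial with mean $\bar S$, and let $0<\alpha\le1$ and $r\ge\bar S$. Then
$$\Pr[S\le \bar S/2]\le e^{-\bar S/8},\qquad \Pr[S\ge 2r]\le e^{-r/3},\qquad \Pr[|S-\bar S|>\alpha\bar S]\le 2e^{-\alpha^2\bar S/3}.$$

Treating the cases $\bar S<\tau/2$ and $\bar S\ge\tau/2$ separately gives a bound that holds whatever the mean is:
$$\Pr\big[S\ge\tau\text{ and }|S-\bar S|>\alpha\bar S\big]\le 2e^{-\alpha^2\tau/6}.\tag{1}$$

### 2.2 Patches

We will not try to explore all of $K$. We construct a fuzzy subset of it that can be both sampled and recognized.

**Definition 2.4.** A *patch* of a function $F\ge0$ consists of a known number $\kappa>0$ and two randomized procedures such that, for some measurable $h$ with values in $[0,1]$:

- $\mathrm{Test}(y)$ accepts with probability $h(y)$, for each $y$ with $F(y)>0$;
- $\mathrm{Draw}$ either fails or outputs a point, and it outputs a point of a set $A$ with probability $\kappa\int_A hF$.

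The *mass* of the patch is $V=\int hF$. Its *yield* is $\kappa V$, the probability that Draw succeeds. A patch of $K$ means a patch of $1_K$.

The next lemma is the Karp–Luby construction [KLM89] in this language.

**Lemma 2.5 (Unions).** *From patches $(\kappa_j,h_j)$, $1\le j\le n$, one can form a patch with $h=1-\prod_j(1-h_j)$ whose procedures make at most $n$ calls to the given ones. If every given yield is at least $p$, the new yield is at least $p/n$.*

*Proof.* Test accepts if some $\mathrm{Test}_j$ accepts. Put $1/\kappa=\sum_j1/\kappa_j$. Draw picks $j$ with probability $\kappa/\kappa_j$, runs $\mathrm{Draw}_j$, and keeps the output if $\mathrm{Test}_1,\dots,\mathrm{Test}_{j-1}$ all reject it. The output density is $\kappa F\sum_jh_j\prod_{i<j}(1-h_i)=\kappa hF$. Finally, $V\ge V_j\ge p/\kappa_j$ for each $j$, so $1/\kappa\le nV/p$. ∎

## 3 Our Algorithm

**The ladder.** Fix a point $x\in[0,1)^d$, called the *seed*. Let $Q_0=[0,1)^d$. Bisect $Q_t$ into half-open boxes along coordinate $(t\bmod d)+1$, and let $Q_{t+1}$ be the half containing $x$. Write
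$$K_t=K\cap Q_t,\qquad Z_t=\operatorname{vol}K_t\qquad(0\le t\le L).$$
The index $t$ plays the role of inverse temperature. We call level $L$ the *bottom*.

**The chain.** We use simulated tempering [MP92] on the levels $s,\dots,L$, where $s<L$. The chain is specified by weights $a_t>0$, with $a_L=2^L$, and by a list $D_t$ of $N$ vectors for each $t<L$. Its state space is
$$\Omega_s=\{(t,y):s\le t\le L,\ y\in K_t\}.$$
From $(t,y)$ it tries one of three moves, each with probability $1/3$, and otherwise stays put.

1. If $t<L$, pick $v\in D_t$ and $\theta\in[-1,1]$ uniformly, and go to $(t,y+\theta v)$ if this lies in $\Omega_s$.
2. If $(t+1,y)\in\Omega_s$, go there with probability $\min\{1,a_{t+1}/a_t\}$.
3. If $(t-1,y)\in\Omega_s$, go there with probability $\min\{1,a_{t-1}/a_t\}$.

The chain is reversible for the measure $\mu$ with density $a_t$ on level $t$. The *killed chain* dies with probability $\gamma$ before each step.

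> **Algorithm 1: the patch with top level $s$.** Set $\kappa=\gamma a_s$.
>
> $\mathrm{Test}_s(y)$: Run the killed chain from $(s,y)$. Accept if it reaches the bottom before it dies.
>
> $\mathrm{Draw}_s$: Pick $y_0$ uniformly in $Q_L$, and fail if $y_0\notin K$. Run the killed chain from $(L,y_0)$, and fail if it is at the bottom after any step. If it dies at a state $(s,y)$, output $y$. If it dies at another level, fail.

The weights and directions are learned from the bottom up. Given $n$ seeds, integers $M,L\ge1$, and $\xi,\delta\in(0,1/2]$, set
$$\delta_0=\frac{\delta}{2n},\qquad W=8d^2M,\qquad N=8dM^2\Big\lceil4\ln\frac{2L}{\delta_0}\Big\rceil,\qquad \eta=\frac{\xi^2}{9L^2M},$$
$$\gamma=\frac{\eta^4}{384\,d^7W^2NM^2L},\qquad n_0=\Big\lceil\frac{16MN}{\gamma}\Big\rceil,\qquad p_*=\frac{\gamma}{17Mn}.\tag{2}$$

> **Algorithm 2: building a patch from seeds.** For each seed, do the following on its ladder.
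>
> 1. Set $a_{L-1}=2^L$. Let $D_{L-1}$ consist of the differences of $N$ pairs of independent uniform points of $Q_L$.
> 2. For $s=L-1,\dots,0$:
>    - Run $\mathrm{Draw}_s$ independently $n_0$ times, and let $S$ be the number of outputs. If $S<2N$, discard this seed.
>    - If $s>0$, set $a_{s-1}=n_0\gamma a_s/S$. Split the first $2N$ outputs into consecutive pairs, and let $D_{s-1}$ consist of their differences.
> 3. Keep the patch with top level $0$.
>
> Return the union (Lemma 2.5) of the patches kept, or nothing if every seed was discarded.

Our main theorems are as follows. Both algorithms run Algorithm 2 and then count the successes of its procedures, as described in Section 9.

**Theorem 3.1 (Main theorem).** *There is an algorithm that takes $B,w,\varepsilon,\delta$, a membership oracle for a Borel set $K\subseteq[0,1)^d$ of positive volume, and $O(\log(1/\delta)/(w\varepsilon^2))$ independent uniform points of $K$. It runs in expected time $\operatorname{poly}(d,B,1/w,1/\varepsilon,\log(1/\delta))$, and either outputs a number or declines.*

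1. *For every $K$, it outputs a number outside $(1\pm\varepsilon)\operatorname{vol}K$ with probability at most $\delta$.*
2. *If $\operatorname{vol}K\ge2^{-B}$ and $K$ contains a convex set of volume at least $w\operatorname{vol}K$, it outputs a number in $(1\pm\varepsilon)\operatorname{vol}K$ with probability at least $1-\delta$.*

**Theorem 3.2 (Warm starts).** *Let $K\subseteq[0,1)^d$ be a union of $k$ convex sets of positive volume, with $\operatorname{vol}K\ge2^{-B}$. There is an algorithm that takes a membership oracle for $K$ and one $\Lambda$-warm point for each of the sets, and runs in expected time $\operatorname{poly}(d,B,k,\Lambda,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, over the points and its own coins, it returns a number in $(1\pm\varepsilon)\operatorname{vol}K$ and a sampler. The sampler runs in expected polynomial time, and its output is within total variation distance $\varepsilon$ of uniform on $K$.*

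## 4 Overview of proof

The estimator rests on an identity. Draw succeeds with probability $\kappa V$, and Test accepts a uniform point of $K$ with probability $V/\operatorname{vol}K$. Hence
$$\operatorname{vol}K=\frac{\Pr[\text{Draw succeeds}]}{\kappa\,\Pr[\text{Test accepts a uniform point of }K]}.\tag{3}$$
As in [Ben76, CJ01], this uses only reversibility. The work lies in showing that neither probability is too small.

**Choosing the ladder (Section 5).** We need a ladder on which the convex piece is never swamped by the rest of $K$.

**Definition 4.1.** Let $C\subseteq K$ be convex. A seed $x\in C$ is *good for $C$* if $Q_L\subseteq C$ and
$$\operatorname{vol}(K\cap Q_t)\le M\operatorname{vol}(C\cap Q_{t+1})\qquad(0\le t<L).$$

A counting argument shows that most points of $C$ are good. This replaces the equal-variance assumption of [GLR17].

**Mixing within the convex piece (Section 6).** The sets $C\cap Q_t$ may be very skewed, and we cannot estimate their shapes because we do not know which samples lie in them. It is enough that the list $D_t$ contains $d$ suitable directions, even if we cannot identify them.

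**Decomposing the tempering chain (Section 7).** The chain need not mix, since $K$ is arbitrary. We bound the Dirichlet form of one function, the probability of dying before reaching the bottom, and then discard every term outside $C$. This shows that a walk started in $C$ usually reaches the bottom.

**Estimating the weights (Section 8).** At level $s$ we measure only the part of $K_s$ that can reach the bottom, which may be a small fraction of $Z_s$. In a product of ratio estimates such losses would multiply over the levels. Here each level is compared directly with the bottom cell, so they do not accumulate.

These steps prove the following.

**Theorem 4.2.** *Algorithm 2, and each call to the procedures it returns, takes expected time $\operatorname{poly}(d,n,M,L,1/\xi,\log(1/\delta))$. Fix the seeds, and attach to any number of them a convex subset of $K$ for which that seed is good. With probability at least $1-\delta$:*

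*(a) if a patch is returned, its yield is at least $p_*$;*

*(b) for every attached set $C$, a patch is returned and $\int_C(1-h)\le\xi\operatorname{vol}C$.*

## 5 Choosing the ladder

**Lemma 5.1 (Most seeds are good).** *Let $\operatorname{vol}K\ge2^{-B}$, and let $C\subseteq K$ be convex with $\operatorname{vol}C\ge w\operatorname{vol}K$. For $\beta\in(0,1)$ put*
$$b=\Big\lceil B+\log_2\frac{4d}{w\beta}\Big\rceil,\qquad L=db,\qquad M=\Big\lceil\frac{4L}{w\beta}\Big\rceil.$$
*Then the points of $C$ that are not good for $C$ have volume at most $\beta\operatorname{vol}C$.*

*Proof.* Fix $t<L$. Call a cell $Q'$ of level $t+1$, with parent $Q$, *bad* if $\operatorname{vol}(C\cap Q')<\operatorname{vol}(K\cap Q)/M$. The parents partition the cube and each has two children. So the bad cells contain at most $2\operatorname{vol}K/M$ of the volume of $C$. Summing over $t$ gives at most $2L\operatorname{vol}K/M\le\frac\beta2\operatorname{vol}C$.

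The cell $Q_L$ is a cube of side $r=2^{-b}$. Put $A_0=C$ and $A_i=\{x:x+[-r,r]e_i\subseteq A_{i-1}\}$. Each $A_i$ is convex. Passing from $A_{i-1}$ to $A_i$ shortens each chord in direction $e_i$ by at most $2r$, so it removes volume at most $2r$. Every seed in $A_d$ has $Q_L\subseteq C$. The other seeds in $C$ have volume at most $2dr\le\frac\beta2w2^{-B}\le\frac\beta2\operatorname{vol}C$. ∎

## 6 Mixing within the convex piece

**Definition 6.1.** A basis $v_1,\dots,v_d$ is a *frame* for a convex set $A$ if, in the coordinates of this basis, $A$ contains a translate of $[0,1/d]^d$ and is contained in a translate of $[0,W]^d$.

### 6.1 A Poincaré inequality along a frame

For a set $A$, a vector $v$ and a function $g$, write
$$J_{A,v}(g)=\int_{-1}^1\int_{A\cap(A-\theta v)}\big(g(y+\theta v)-g(y)\big)^2\,dy\,d\theta .$$
Moves along a frame can get stuck in the corners of $A$. We therefore allow an additive error, which is harmless for bounded functions.

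**Lemma 6.2.** *If $v_1,\dots,v_d$ is a frame for $A$, then for every $\eta\in(0,1)$ and measurable $g:A\to[0,1]$,*
$$\operatorname{Var}_Ag\le\eta+\frac{8d^7W^2}{\eta^3}\cdot\frac{1}{\operatorname{vol}A}\sum_{i=1}^dJ_{A,v_i}(g).$$

*Proof.* The statement is affine invariant. So we may assume that $v_i=e_i$, that $[-\frac1{2d},\frac1{2d}]^d\subseteq A$, and that $\operatorname{diam}A\le W\sqrt d$. Put $\rho=\eta/(2d^2)$ and $A'=(1-\eta/d)A$. By convexity, $A'+[-\rho,\rho]^d\subseteq A$.

Let $X$ be uniform on $A'$. Let $Y$ be independent of $X$, with independent coordinates of density $\varphi(z)=\rho^{-1}\cos^2(\pi z/2\rho)$ on $[-\rho,\rho]$. Extend $g$ by zero. The function $\bar g(x)=\mathbb E\,g(x+Y)$ is $C^1$, and
$$\partial_i\bar g(x)=-\mathbb E[g(x+Y)\psi_i],\qquad \psi_i=\varphi'(Y_i)/\varphi(Y_i).$$
The $\psi_i$ are independent, with mean $0$ and variance $\pi^2/\rho^2$. Bessel's inequality gives
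$$\|\nabla\bar g(x)\|^2\le\frac{\pi^2}{\rho^2}\operatorname{Var}_Yg(x+Y).$$
By the law of total variance and Fact 2.1 on $A'$,
$$\operatorname{Var}g(X+Y)\le\Big(1+\frac{dW^2}{\rho^2}\Big)\mathbb E_X\operatorname{Var}_Yg(X+Y).\tag{4}$$

We bound the right side by Fact 2.2. Resampling $Y_i$ moves $X+Y$ by $\theta e_i$ with $|\theta|\le2\rho\le1$, and both endpoints lie in $A$. The variable $\theta$ has density at most $1/\rho$. Given $Y$ and $\theta$, the point $X+Y$ has density at most $1/\operatorname{vol}A'$. Therefore
$$\mathbb E_X\operatorname{Var}_Yg(X+Y)\le\frac1{2\rho\operatorname{vol}A'}\sum_iJ_{A,e_i}(g).\tag{5}$$

Let $q=\operatorname{vol}A'/\operatorname{vol}A\ge1-\eta$. The uniform measure on $A$ dominates $q$ times the law of $X+Y$, and the remainder has mass $1-q$. Taking $c=\mathbb E\,g(X+Y)\in[0,1]$, we get
$$\operatorname{Var}_Ag\le\mathbb E_A(g-c)^2\le\eta+q\operatorname{Var}g(X+Y).$$
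Now apply (4) and (5), and note that $(1+dW^2/\rho^2)/(2\rho)\le dW^2/\rho^3=8d^7W^2/\eta^3$. ∎

### 6.2 Finding a frame

**Lemma 6.3.** *Let $A$ be a bounded convex set of positive volume, and let $A'\subseteq A$. Take $2N$ independent, identically distributed points. Suppose each lies in $A'$ with probability at least $1/(2M)$, and conditioned on this has density at most $2M/\operatorname{vol}A$. With probability at least $1-\delta_0/(2L)$, the $N$ differences of consecutive pairs include a frame for $A$.*

*Proof.* Let $\ell$ be a nonzero linear functional, and let $\omega(\ell)=\sup_A\ell-\inf_A\ell$. The closure of $A$ contains the two cones joining any section $\{\ell=c\}$ of it to points where $\ell$ is largest and smallest. By the formula for the volume of a cone, the density of $\ell$ under the uniform measure on $A$ is at most $d/\omega(\ell)$.

Consider $d$ pairs $(X_i,X_i')$ conditioned to lie in $A'$, and put $v_i=X_i-X_i'$. Choose a nonzero $\ell_i$ that vanishes on the $v_j$ with $j\ne i$ and depends only on those vectors. Conditioning on everything except $X_i$ gives
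$$\Pr\big[\,|\ell_i(v_i)|\le\omega(\ell_i)/W\,\big]\le 2M\cdot\frac{2d}{W}=\frac1{2d}.$$
With probability at least $1/2$, none of these $d$ events occurs. Then the $v_i$ form a basis with coordinate functionals $\ell_i/\ell_i(v_i)$, each of which varies by at most $W$ on $A$. Moreover, $A$ contains $\frac1d\sum_i(X_i'+\theta_iv_i)$ for all $\theta\in[0,1]^d$. So the $v_i$ form a frame.

Now split the $N$ pairs into groups of $8dM^2$. A pair lies in $A'$ with probability at least $1/(4M^2)$. By Markov's inequality for the waiting time, a group contains $d$ such pairs with probability at least $1/2$. It therefore contains a frame with probability at least $1/4$. There are $\lceil4\ln(2L/\delta_0)\rceil$ independent groups, which gives the claim. ∎

## 7 Decomposing the tempering chain

Fix a top level $s$. Let $H(t,y)$ be the probability that the killed chain started at $(t,y)$ reaches the bottom alive, with $H=1$ on the bottom.

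**Lemma 7.1.** *For any seed, weights and directions, Algorithm 1 is a patch of $K_s$ with $h=H(s,\cdot)$.*

*Proof.* The condition on Test is the definition of $H$. Since $a_L=2^L=1/\operatorname{vol}Q_L$, Draw starts the chain according to the restriction of $\mu$ to the bottom. Let $\mathbb P_\mu$ be the path measure of the unkilled chain $(\omega_j)$ started from $\mu$. For $A\subseteq K_s$, Draw outputs a point of $A$ with probability
$$\sum_{j\ge1}\gamma(1-\gamma)^j\,\mathbb P_\mu\big[\omega_0\text{ at the bottom},\ \omega_1,\dots,\omega_{j-1}\text{ not at the bottom},\ \omega_j\in\{s\}\times A\big].$$
By reversibility, the last factor is the measure of the paths that start in $\{s\}\times A$ and first reach the bottom at time $j$. So the sum equals $\gamma a_s\int_AH(s,y)\,dy$. ∎

For the rest of this section, suppose the seed is good for $C$. Write $C_t=C\cap Q_t$ and $c_t=\operatorname{vol}C_t$. Definition 4.1 gives $c_L=Z_L=2^{-L}$ and
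$$c_t\le Z_t\le Mc_{t+1}\le Mc_t\qquad(t<L).\tag{6}$$
Call a level $t<L$ *tuned* if $c_{t+1}/4\le 1/a_t\le2Z_{t+1}$ and $D_t$ contains a frame for $C_t$.

**Lemma 7.2 (The convex piece reaches the bottom).** *If levels $s,\dots,L-1$ are tuned, then $\mathbb E_{C_s}H(s,\cdot)\ge1-\xi$.*

*Proof.* By (6) and tuning, for $s\le t<L$ we have $a_tZ_t\le4M$ and $a_tc_t\ge a_tc_{t+1}\ge1/(2M)$. Also $a_Lc_L=1$. Hence
$$a_tc_t\ge\frac1{2M},\qquad \min\{a_t,a_{t+1}\}\,c_{t+1}\ge\frac1{2M}.\tag{7}$$

Let $u=1-H$ and $u_t=u(t,\cdot)$. On the bottom, $u=0$. Elsewhere $u=\gamma+(1-\gamma)Pu$, that is, $u-Pu=\frac{\gamma}{1-\gamma}(1-u)$. Therefore
$$\mathcal E(u)=\frac\gamma{1-\gamma}\int u(1-u)\,d\mu\le\frac{\gamma}{4(1-\gamma)}\sum_{t=s}^{L-1}a_tZ_t\le2\gamma ML.\tag{8}$$
On the other hand, the definition of the moves gives
$$\mathcal E(u)=\sum_{t=s}^{L-1}\Big[\frac{a_t}{12N}\sum_{v\in D_t}J_{K_t,v}(u_t)+\frac{\min\{a_t,a_{t+1}\}}3\int_{K_{t+1}}(u_t-u_{t+1})^2\Big].\tag{9}$$
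Every term is nonnegative, and can only decrease when $K$ is replaced by $C$.

Let $v_1,\dots,v_d\in D_t$ be a frame for $C_t$. By (7), (8) and (9),
$$\frac1{c_t}\sum_iJ_{C_t,v_i}(u_t)\le48\gamma NM^2L,\qquad \mathbb E_{C_{t+1}}(u_t-u_{t+1})^2\le12\gamma M^2L\le\eta .$$
Lemma 6.2 and the choice of $\gamma$ in (2) then give $\operatorname{Var}_{C_t}u_t\le2\eta$.

Put $\bar u_t=\mathbb E_{C_t}u_t$. Since $C_{t+1}\subseteq C_t$ and $c_t\le Mc_{t+1}$, we have $\mathbb E_{C_{t+1}}(u_t-\bar u_t)^2\le2M\eta$. Thus
$$|\bar u_t-\bar u_{t+1}|\le\mathbb E_{C_{t+1}}|\bar u_t-u_t|+\mathbb E_{C_{t+1}}|u_t-u_{t+1}|\le\sqrt{2M\eta}+\sqrt\eta\le3\sqrt{M\eta}=\frac\xi L.$$
Summing over $t$ and using $\bar u_L=0$ gives $\bar u_s\le\xi$. ∎

## 8 Estimating the weights

*Proof of Theorem 4.2.* A run of the killed chain has expected length at most $1/\gamma$, for any set $K$ and any weights. Algorithm 2 makes at most $nLn_0$ runs, and each returned procedure makes at most $n$. This gives the time bounds.

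For (a), consider any seed that reaches stage $s=0$. If its patch has yield below $N/n_0$, then by Fact 2.3 it passes the test $S\ge2N$ with probability at most $e^{-N/3}\le\delta_0$. So, except with probability $n\delta_0$, every patch kept has yield at least $N/n_0\ge\gamma/(17M)$. Lemma 2.5 gives (a).

For (b), fix a seed and its attached set $C$. We show by downward induction that all levels are tuned and the seed is not discarded.

At level $L-1$ we have $1/a_{L-1}=c_L=Z_L$. Uniform points of $Q_L=C_L$ have density $1/c_L\le M/c_{L-1}$. By Lemma 6.3, this level is tuned except with probability $\delta_0/(2L)$.

Now condition on the past, and suppose levels $s,\dots,L-1$ are tuned. Let $V_s=\int_{K_s}H(s,\cdot)$. Since $\xi\le1/2$, Lemma 7.2 gives
$$c_s/2\le\int_{C_s}H(s,\cdot)\le V_s\le Z_s.\tag{10}$$
By Lemma 7.1 and (7), the count $S$ is binomial with mean
$$n_0\gamma a_sV_s\ge\frac{n_0\gamma}{4M}\ge4N.$$
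It is within a factor $2$ of its mean except with probability $2e^{-N/2}\le\delta_0/(2L)$. In that case $S\ge2N$, and if $s>0$ then
$$\frac1{a_{s-1}}=\frac S{n_0\gamma a_s}\in[V_s/2,\,2V_s]\subseteq[c_s/4,\,2Z_s].$$

Given $S$, the outputs are independent with density $H(s,\cdot)/V_s$. By (6) and (10), each lies in $C_s$ with probability at least $1/(2M)$. Conditioned on this, its density is at most $2/c_s$, which for $s>0$ is at most $2M/c_{s-1}$. Lemma 6.3 with $A=C_{s-1}$ and $A'=C_s$ shows that $D_{s-1}$ contains a frame for $C_{s-1}$, except with probability $\delta_0/(2L)$. So level $s-1$ is tuned.

There are $L$ counts and $L$ lists, so the induction fails with probability at most $\delta_0$. When it succeeds, Lemma 7.2 with $s=0$ gives $\int_C(1-h)\le\xi\operatorname{vol}C$ for this seed's patch. Taking a union only increases $h$. The total failure probability for (a) and (b) is at most $2n\delta_0=\delta$. ∎

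## 9 Proof of main theorems

Let $\tau=\lceil96\varepsilon^{-2}\ln(16/\delta)\rceil$. By (1), the probability that a binomial count reaches $\tau$ and yet differs from its mean by more than an $\varepsilon/4$ fraction is at most $\delta/8$. A count with mean at least $2\tau$ falls below $\tau$ with probability at most $e^{-\tau/4}\le\delta/8$.

*Proof of Theorem 3.1.* Take $M$ and $L$ from Lemma 5.1 with $\beta=1/2$. Run Algorithm 2 with $\xi=1/2$ and failure probability $\delta/8$, using $n=\lceil(2/w)\ln(8/\delta)\rceil$ random points of $K$ as seeds. Decline if it returns nothing.

Otherwise, run Draw $n_1=\lceil2\tau/p_*\rceil$ times, obtaining $S_1$ outputs. Run Test on $n_2=\lceil4\tau/w\rceil$ fresh random points of $K$, obtaining $S_2$ acceptances. Decline if $\min\{S_1,S_2\}<\tau$, and otherwise output
$$\frac{S_1/n_1}{\kappa\,S_2/n_2}.$$

By Lemmas 7.1 and 2.5, whatever Algorithm 2 returns is a patch of $K$. If both counts are within an $\varepsilon/4$ fraction of their means, (3) puts the output in $(1\pm\varepsilon)\operatorname{vol}K$. So a wrong number is output with probability at most $\delta/4$, which proves part 1.

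For part 2, let $C$ be the convex subset. By Lemma 5.1, each seed is good for $C$ with probability at least $w/2$. So some seed is good except with probability $\delta/8$. By Theorem 4.2, except with a further probability $\delta/8$, a patch is returned with $\kappa V\ge p_*$ and $V\ge\frac w2\operatorname{vol}K$. Both counts then have mean at least $2\tau$. Altogether the algorithm declines with probability at most $\delta/2$. ∎

*Proof of Theorem 3.2.* Put $w=\xi=\varepsilon/(4k)$ and $\beta=\delta/(4k\Lambda)$, and take $M$ and $L$ from Lemma 5.1. Call one of the $k$ convex sets *heavy* if its volume is at least $w\operatorname{vol}K$. Except with probability $k\Lambda\beta=\delta/4$, the warm point of every heavy set is good for it. Run Algorithm 2 on the $k$ warm points with failure probability $\delta/4$.

Assume the conclusions of Theorem 4.2. The integral of $1-h$ is at most $\xi\operatorname{vol}K$ over a heavy set, and at most $w\operatorname{vol}K$ over any other. Hence
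$$\int_K(1-h)\le\frac\varepsilon4\operatorname{vol}K.\tag{11}$$

The sampler repeats Draw until it succeeds, which takes at most $1/p_*$ attempts on average. Its output has density $h/V\ge h/\operatorname{vol}K$, so by (11) it is within total variation distance $\varepsilon/4$ of uniform.

For the volume, run Draw $n_1=\lceil2\tau/p_*\rceil$ times and output $S_1/(\kappa n_1)$. Except with probability $\delta/4$ this lies in $(1\pm\varepsilon/4)V$. By (11), $(1-\varepsilon/4)\operatorname{vol}K\le V\le\operatorname{vol}K$. ∎

**Remark 9.1.** Identify $\{0,1\}^d$ with the $2^d$ subcubes of $[0,1)^d$ of side $1/2$. A conjunction of literals becomes a box. Theorem 3.1 therefore approximately counts the solutions of an unknown $k$-term DNF in polynomial time, from black-box evaluations and $O(k/\varepsilon^2)$ random solutions.

## A From sets to densities

Let $F:[0,1)^d\to[0,1]$ be a Borel function given by an evaluation oracle, with $Z=\int F\ge2^{-B}$, and let $\pi=F/Z$. A bounded function on $\mathbb R^d$ takes this form after restriction to a box holding almost all of its mass and rescaling. These operations preserve log-concavity. The side of the box and the bound on the function enter $B$ only logarithmically.

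**Theorem A.1.**

*(a) Theorem 3.1 holds with $Z$ in place of $\operatorname{vol}K$ and draws from $\pi$ in place of uniform points. The hypothesis of part 2 becomes $\pi\ge w\nu$ for some log-concave probability density $\nu$.*

*(b) Suppose $F=\sum_{i=1}^kF_i$ with each $F_i$ log-concave, and we are given a $\Lambda$-warm point $x_i$ for each $\nu_i=F_i/\int F_i$. Then Theorem 3.2 holds with $Z$ in place of $\operatorname{vol}K$ and $\pi$ in place of the uniform distribution.*

We use a standard lifting from convex geometry. For an integer $m\ge1$ let
$$K=\{(x,z)\in[0,1)^d\times[0,1)^m:\ \max_jz_j<F(x)^{1/m}\}.$$
The fiber over $x$ has volume $F(x)$, so $\operatorname{vol}K=Z$. A draw from $\pi$, followed by a uniform point of its fiber, is uniform in $K$.

**Lemma A.2.** *If $G\le F$ is log-concave with $\int G>0$, then $K$ contains a convex set $C$ with $\operatorname{vol}C\ge(1-16d^2/m)\int G$ whose fiber over each $x$ has volume at most $G(x)$.*

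*Proof.* Write $G=G_*e^{-U}$, where $G_*=\sup G$ and $U$ is convex with infimum $0$. The set
$$C=\{(x,z):0\le z_j<G_*^{1/m}(1-U(x)/m)\text{ for all }j\}$$
is convex. Its fiber is a cube of volume $G_*(1-U/m)_+^m\le G$, so $C\subseteq K$. For $0\le u\le m$,
$$e^u(1-u/m)^m\ge(1-u^2/m^2)^m\ge1-u^2/m.$$
So wherever $G>0$ the fiber has volume at least $(1-U^2/m)G$; this is trivial when $U>m$. It remains to show that $\mathbb E\,U^2\le16d^2$ under the density $G/\int G$.

For any $x_0$, convexity gives
$$\int e^{-U}=2^{-d}\int e^{-U((x+x_0)/2)}\,dx\ge2^{-d}e^{-U(x_0)/2}\int e^{-U/2}.$$
Letting $U(x_0)\to0$ yields $\mathbb E\,e^{U/2}\le2^d$. Hence $\Pr[U>2d\ln2+2s]\le e^{-s}$ for $s\ge0$, and $\mathbb E\,U^2\le(2d\ln2+2)^2+4\le16d^2$. ∎

*Proof of Theorem A.1.* For (a), apply Lemma A.2 with $G=wZ\nu$ and $m=32d^2$. Then apply Theorem 3.1 to $K$ with $w/2$ in place of $w$.

For (b), put
$$w=\frac\varepsilon{8k},\qquad\beta=\min\Big\{\frac\varepsilon{48},\frac\delta{24k\Lambda}\Big\},\qquad m=\Big\lceil\frac{16d^2}\beta\Big\rceil,\qquad r=\Big\lceil\frac{2}{\beta w}\ln\frac1\beta\Big\rceil.$$
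Call $i$ *heavy* if $\int F_i\ge wZ$. For heavy $i$, Lemma A.2 gives a convex set $C^i\subseteq K$ with $\operatorname{vol}C^i\ge(1-\beta)\int F_i\ge\frac w2\operatorname{vol}K$. Take $M$ and $L$ from Lemma 5.1, in dimension $d+m$, with parameters $w/2$ and $\beta$.

We use the following estimate twice. If $i$ is heavy, $0\le g\le F_i$ and $\int g\ge(1-2\beta)\int F_i$, then
$$\int(1-g/F)^r\,d\nu_i\le6\beta.\tag{12}$$
Indeed, $\nu_i\{g<F_i/2\}\le4\beta$ by Markov's inequality, and $\nu_i\{F_i<\beta wF\}\le\beta wZ/\int F_i\le\beta$. Outside these two sets $g/F\ge\beta w/2$, so $(1-g/F)^r\le\beta$.

As seeds, take $r$ independent uniform points of the fiber of $K$ over each $x_i$. Apply (12) with $g(x)$ the volume of the points over $x$ that are good for $C^i$. It shows that the probability of getting no good seed for $C^i$ over $x_i$ is at most $6\Lambda\beta$. So every heavy $i$ has a good seed, except with probability $\delta/4$. Run Algorithm 2 with $\xi=\beta$ and failure probability $\delta/4$, and assume the conclusions of Theorem 4.2.

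Project the resulting patch of $K$ to a patch of $F$. The new Draw discards the coordinate $z$. The new Test, given $x$, draws $z$ uniformly from the fiber and tests $(x,z)$. The yield is unchanged, and the acceptance probability is
$$\tilde h(x)=\frac1{F(x)}\int_{(x,z)\in K} h(x,z)\,dz.$$
Take the union of $r$ copies of this patch. Its yield is at least $p_*/r$, and its acceptance probability $h^*$ satisfies $1-h^*=(1-\tilde h)^r$.

Now apply (12) with $g(x)=\int_{(x,z)\in C^i}h(x,z)\,dz$, noting that $\tilde h\ge g/F$. We obtain $\int(1-h^*)\,d\nu_i\le6\beta$ for each heavy $i$. Hence
$$\int(1-h^*)\,d\pi\le6\beta+kw\le\varepsilon/4.$$
This is the analogue of (11). The proof ends as for Theorem 3.2, with $p_*/r$ in place of $p_*$. ∎

**Remark A.3.** Part (a) extends to any $\nu$ with convex superlevel sets, such as a Student distribution, at the cost of a factor $J=\lceil B+\log_2(2/w)\rceil$ in the number of draws. Take $m=1$ and $G=wZ\nu$. Then $wZ=\int G\le2^{-J}+\sum_{j=1}^J2^{-j}\operatorname{vol}\{G>2^{-j}\}$. So one of the convex sets $\{G>2^{-j}\}\times[0,2^{-j})\subseteq K$ has volume at least $wZ/(2J)$.

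## B Lower bounds

### B.1 Knowing the centers is not enough

The following is a standard hiding argument, similar in spirit to the lower bound in [GLR18]. It shows that the warm points of Theorem 3.2 cannot be replaced by the centers of the bodies.

**Proposition B.1.** *Let $d$ be even. Consider unions of two origin-symmetric convex bodies, each containing the ball of radius $1/2$ and contained in the ball of radius $9$. Any algorithm that uses only membership queries, and estimates the volume to within a factor less than $2^{d/2}$ with probability $2/3$, needs at least $e^{d/21}/4$ queries.*

*Proof.* Let $\mathbb B$ be the unit ball and $E$ a uniformly random subspace of dimension $d/2$. Put
$$C_E=\{x:\|P_Ex\|\le8,\ \|P_{E^\perp}x\|\le1/2\}.$$
The ball $\mathbb B$ lies in the product of the unit balls of $E$ and $E^\perp$. Hence $\operatorname{vol}C_E\ge2^d\operatorname{vol}\mathbb B$, and the algorithm must distinguish $\mathbb B$ from $\mathbb B\cup C_E$ with advantage at least $1/3$.

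A query $x$ gets different answers only if $\|P_{E^\perp}x\|^2<\|x\|^2/4$. By [DG03, Lemma 2.2], this has probability at most $\exp(\frac d4(\frac12-\ln2))\le e^{-d/21}$ for fixed $x$. The queries made on input $\mathbb B$ are independent of $E$. With fewer than $e^{d/21}/4$ of them, a union bound makes the advantage at most $1/4$. ∎

### B.2 The number of random points is optimal

**Proposition B.2.** *Let $w\le1/4$, $\varepsilon\le1/10$ and $d\ge c\log(1/(w\varepsilon))$, where $c$ is a large constant. Suppose an algorithm satisfies part 2 of Theorem 3.1 with $B=3d$ and $\delta=1/3$, using at most $2^{d/4}$ queries and random points in total. Then it needs $\Omega(1/(w\varepsilon^2))$ random points.*

*Proof.* Divide the cube into $2^{4d}$ cells of side $1/16$. The convex set $C=[0,1/8)^d$ consists of $2^d$ of them. Put $N_1=\lfloor2^d/w\rfloor$ and $N_2=\lfloor(1-3\varepsilon)N_1\rfloor\ge2^{d+1}$.

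For $j=1,2$, form $K^{(j)}$ by adding to $C$ a list of $N_j-2^d$ independent uniform cells outside $C$. These cells are distinct except with probability $O(2^{-2d}/w^2)$. In that case both sets satisfy the hypothesis, and the intervals $(1\pm\varepsilon)\operatorname{vol}K^{(j)}$ are disjoint. So the algorithm must identify $j$ with constant advantage.

We compare with an ideal experiment. Each random point is uniform in $C$ with probability $p_j=2^d/N_j$, and otherwise uniform outside $C$. A query is answered positively only on $C$ and on the cells of earlier random points.

Couple the experiments by revealing the list entries as they are sampled. They agree unless two entries coincide, an entry is sampled twice, or a query hits an unrevealed entry. With $q\le2^{d/4}$ calls, the last two events have probability $O(q^2/2^d+qN_1/2^{4d})$. All three together have probability below $1/100$ when $c$ is large.

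In the ideal experiment, $j$ affects only one Bernoulli$(p_j)$ variable per random point. The Kullback–Leibler divergence per point is at most
$$\frac{(p_1-p_2)^2}{p_2(1-p_2)}=O(w\varepsilon^2).$$
By Pinsker's inequality, a constant advantage requires $\Omega(1/(w\varepsilon^2))$ points. ∎
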